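# THE COST OF DOMINATING THE JEFFREYS PRIOR IN SIMULTANEOUS POISSON PREDICTION

Claude

*Autonomous unpublished manuscript*

Prediction of $d$ independent Poisson counts under the Kullback–Leibler loss is considered. For large $d$, an explicit smoothing is shown to turn any proper prior into a prior whose predictive distribution is admissible and dominates that of the Jeffreys prior, for all lengths of the observation and prediction periods. The increase in total Bayes risk that these properties require is evaluated for fixed periods as $d\to\infty$. The worst case is taken over priors under which the average of the means has expectation at most $s$ and the average of their reciprocals has expectation at most one. The increase tends to zero if and only if $s=o(\sqrt d)$. It is of order $\log(s/\sqrt d)$ when $s/\sqrt d\to\infty$ and $\log s\le\sqrt d$. If domination is required for only one pair of periods, the threshold moves from $\sqrt d$ to $d$. For every $d\ge3$, a single admissible dominating prior is also obtained whose risk nowhere exceeds that of any permutation equivariant procedure by more than the cube root of the expected total count, up to constants and logarithmic terms.

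**1. Introduction.** Let $Z_t$ be the vector of counts up to time $t$ of $d$ independent Poisson processes with unknown intensities $\lambda\in[0,\infty)^d$. We observe $x=Z_a$ and predict $y=Z_{a+b}-Z_a$, where $a,b>0$. The risk of a predictive distribution $\hat p(y;x)$ is

$$r_{a,b}(\lambda,\hat p)=E_\lambda\big[D(p(y|\lambda),\hat p(y;x))\big],$$

where $D$ is the Kullback–Leibler divergence. We write $\mu=\sum_i\lambda_i$ and $w=\lambda/\mu$, taking $w$ to be the barycenter of the simplex when $\lambda=0$. We also write $|z|=\sum_iz_i$, $N_t=|Z_t|$ and $\lambda^z=\prod_i\lambda_i^{z_i}$, and we denote the unit vectors by $e_i$.

For a prior $\pi$, let $p_\pi(y|x)$ be the Bayesian predictive distribution, and put

$$J_t(z)=\int e^{-t\mu}\lambda^z\,\pi(d\lambda),\qquad m_{\pi,t}(z)=\frac{t^{|z|}}{z_1!\cdots z_d!}J_t(z).$$

We call $\pi$ *regular* if it charges $(0,\infty)^d$ and $J_t(0)<\infty$ for all $t>0$. These conditions are necessary for $p_\pi$ to exist and have finite risk for all $a$ and $b$.

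Komaki (2004) proved that, for $d\ge3$, the Jeffreys prior $\pi_{\rm J}(d\lambda)=\prod_i\lambda_i^{-1/2}d\lambda$ is improved by $\pi_{\rm S}=\mu^{1-d/2}\pi_{\rm J}$. More precisely, $\pi_{\rm S}$ belongs to the class

$$\mathcal D=\{\text{regular }\pi:\ p_\pi\text{ is admissible and dominates }p_{\pi_{\rm J}}\text{ for all }a,b>0\}.$$

He proposed $\pi_{\rm S}$ as a default prior. Further improvements on $\pi_{\rm J}$ were found by Komaki (2006), Li and Komaki (2022) and Li (2023).

These results do not show how much membership in $\mathcal D$ restricts the choice of a prior. Suppose that our knowledge of $\lambda$ is expressed by a probability distribution $G$ with $\int\mu\,dG<\infty$. It may be a spatial model, a hierarchical model or a point mass. By the argument of Aitchison (1975), using $\hat p$ instead of $p_G$ increases the Bayes risk by

$$\Delta_{a,b}(G,\hat p)=\int\{r_{a,b}(\lambda,\hat p)-r_{a,b}(\lambda,p_G)\}\,G(d\lambda)=\sum_xm_{G,a}(x)\,D(p_G(y|x),\hat p(y;x)).\tag{1}$$

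For $\hat p=p_{\pi_{\rm S}}$ this can be of order $d$. Minimizing (1) over $\mathcal D$ is a restricted Bayes problem in the sense of Hodges and Lehmann (1952).

We show that in high dimensions the minimum is very small. For $s\ge1$, let

$$\mathcal G_s=\Big\{G:\ \int\frac1d\sum_i\lambda_i\,dG\le s,\quad\int\frac1d\sum_i\frac1{\lambda_i}\,dG\le1\Big\}.$$

No independence, symmetry or smoothness is assumed, and the bound 1 can be replaced by any constant by changing the unit of time. If $a$ and $b$ are fixed and $s=o(\sqrt d)$, every $G\in\mathcal G_s$ can be replaced by a member of $\mathcal D$ at a cost (1) that tends to zero. This cost is a total over all $d$ coordinates. The order $\sqrt d$ is sharp.

The construction starts from a feature of the proof in Komaki (2004): the whole gain of $\pi_{\rm S}$ comes from the total $\mu$. We spend part of this gain to protect an arbitrary prior for the proportions $w$.

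Section 2 gives the construction. Section 3 bounds its cost and determines the threshold. Section 4 applies the construction to compound prediction and compares the results with earlier work.

**2. Admissible dominating priors obtained from arbitrary priors.** Assume $d\ge3$, and put

$$c=\frac d2-1,\qquad\kappa=\frac{c^2}4,\qquad\ell_m=m(m+c),\qquad W_m=\prod_{j>m}\frac{\ell_j}{\kappa+\ell_j}.$$

Since $W_{-1}=0$ and $W_m\uparrow1$, the numbers $\omega_m=W_m-W_{m-1}$, $m\ge0$, form a probability distribution.

For a point $w$ of the simplex, we define a distribution $K_w$ on the simplex in three steps. Draw $m$ with probability $\omega_m$, draw a multinomial vector $k$ with $m$ trials and cell probabilities $w$, and draw a point from the Dirichlet distribution with parameters $k_i+1/2$. The moments of $K_w$ are denoted by

$$f_w(z)=\int\tilde w^z\,K_w(d\tilde w).$$

For a probability distribution $\nu$ on the simplex, let

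$$\pi_\nu(d\mu,dw)=d\mu\int K_{w^0}(dw)\,\nu(dw^0).$$

This prior is a countable mixture of the admissible priors $\pi_{\alpha,\beta}$ of Komaki (2004) with $\beta_i=k_i+1/2$ and $\alpha=\sum_i\beta_i-1$. The component with $m=0$ is $\pi_{\rm S}$.

THEOREM 1. *For every $d\ge3$ and every probability distribution $\nu$ on the simplex, $\pi_\nu\in\mathcal D$. Moreover, for all $\lambda$, $a$ and $b$,*

$$r_{a,b}(\lambda,p_{\pi_{\rm J}})-r_{a,b}(\lambda,p_{\pi_\nu})\ge\frac{c^2}4\int_a^{a+b}\frac{dt}{t(t\mu+c)}.\tag{2}$$

PROOF. We use Lemmas 1–3 below. For later use, consider the more general prior

$$\pi(d\mu,dw)=\int g_\vartheta(\mu)\,d\mu\,K_{w(\vartheta)}(dw)\,P(d\vartheta),\tag{3}$$

where $P$ is a probability distribution and the functions $g_\vartheta$ are positive and uniformly bounded. Such a prior is regular.

The posterior mean of $\lambda_i$ under $\pi_{\rm J}$ is $(z_i+1/2)/t$. Lemma 1 and the identity $E_\lambda[t\lambda_i\varphi(Z_t)]=E_\lambda[Z_{t,i}\varphi(Z_t-e_i)]$ give

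$$r_{a,b}(\lambda,p_{\pi_{\rm J}})-r_{a,b}(\lambda,p_\pi)=\int_a^{a+b}E_\lambda[\Psi_t(Z_t)]\,\frac{dt}t,\tag{4}$$

where, with $n=|z|$,

$$\Psi_t(z)=n+c+1-t\sum_i\frac{J_t(z+e_i)}{J_t(z)}-\sum_{i:z_i>0}z_i\log\frac{(z_i-1/2)J_t(z-e_i)}{tJ_t(z)}.$$

Fix $t$ and $z$. Put $g(\mu)=\int g_\vartheta(\mu)f_{w(\vartheta)}(z)P(d\vartheta)$ and

$$u_j=\frac{\int e^{-t\mu}(t\mu)^{j+1}g(\mu)\,d\mu}{\int e^{-t\mu}(t\mu)^jg(\mu)\,d\mu},\qquad\Lambda_n=u_n-n-1+n\log\frac n{u_{n-1}},\tag{5}$$

with $\Lambda_0=u_0-1$. Then $t\sum_iJ_t(z+e_i)/J_t(z)=u_n$. For $n\ge1$, Lemma 2 gives

$$\sum_iz_i\Big(z_i-\frac12\Big)\frac{J_t(z-e_i)}{tJ_t(z)}\le\frac{\ell_n+\kappa}{u_{n-1}}.$$

Jensen's inequality with weights $z_i/n$ now yields

$$\begin{aligned}\Psi_t(z)&\ge n+c+1-u_n-n\log\frac{\ell_n+\kappa}{nu_{n-1}}\\&=\Big\{c-n\log\Big(1+\frac cn\Big)\Big\}-n\log\Big(1+\frac\kappa{\ell_n}\Big)-\Lambda_n.\end{aligned}$$

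The expression in braces equals $\int_0^cv(n+v)^{-1}dv$ and is at least $c^2/\{2(n+c)\}$. Also, $n\log(1+\kappa/\ell_n)\le\kappa/(n+c)$. Hence

$$\Psi_t(z)\ge\frac{c^2}{4(n+c)}-\Lambda_n.\tag{6}$$

This holds for $n=0$ as well, because $\Psi_t(0)=c-\Lambda_0$.

For $\pi_\nu$ the function $g$ is constant, so $u_j=j+1$ and $\Lambda_n=0$. Inequality (2) follows from (4), (6) and Jensen's inequality. Admissibility follows from Lemma 3. □

LEMMA 1. *Let $d\ge1$, let $\pi$ be regular and put $\hat\lambda_i=J_t(Z_t+e_i)/J_t(Z_t)$. Then*

$$r_{a,b}(\lambda,p_\pi)=\int_a^{a+b}E_\lambda\Big[\sum_i\Big(\lambda_i\log\frac{\lambda_i}{\hat\lambda_i}-\lambda_i+\hat\lambda_i\Big)\Big]dt.$$

*The risk of $p_{\pi_{\rm J}}$ is bounded by an affine function of $\mu$.*

LEMMA 2. *Let $(\mathcal L\varphi)(z)=\sum_iz_i(z_i-1/2)\varphi(z-e_i)-\ell_{|z|}\varphi(z)$, where terms with $z_i=0$ are omitted. Then*

$$\mathcal Lf_w(z)=\kappa\{f_w(z)-w^z\}\le\kappa f_w(z).$$

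LEMMA 3. *Let $\pi$ be a regular prior under which $\mu$ has a bounded Lebesgue density. If the risk of $p_\pi$ is bounded on compact sets, then $p_\pi$ is admissible.*

These three lemmas are proved in the Appendix.

The prior $\pi_\nu$ contains no information about the total. We next allow such information. Assume $d\ge400$; no effort has been made to optimize numerical constants. Put $\sigma=c/50>3$, and define the probability density

$$\gamma_\sigma(v)=A_\sigma e^{-\sigma|\log v|},\qquad v>0,\qquad A_\sigma=\frac{\sigma^2-1}{2\sigma}.$$

For a probability distribution $G$ on $[0,\infty)^d$, let

$$G^*(d\mu,dw)=\int\frac1{\mu^1}\Big\{\gamma_\sigma\Big(\frac\mu{\mu^1}\Big)+A_\sigma e^{-\sigma}\Big\}d\mu\,K_{w^0}(dw)\,G(d\lambda^0),\tag{7}$$

where $\lambda^0=\mu^0w^0$ and $\mu^1=\mu^0+1/d$. The first term in braces gives a probability distribution $G'$, in which the total and the proportions of a draw from $G$ are perturbed independently. The second term is flat in $\mu$, with density at most

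$$\varepsilon_d=d\sigma e^{-\sigma}.$$

The construction involves neither $a$ nor $b$.

THEOREM 2. *If $d\ge400$, then $G^*\in\mathcal D$ for every probability distribution $G$ on $[0,\infty)^d$.*

PROOF. The prior (7) has the form (3). By Lemma 4 below and the inequality $n+\sigma\ge(n+c)/50$, we have $\Lambda_n\le0.24\,c^2/(n+c)$. Thus the right-hand side of (6) is positive, and (4) gives strict improvement at every $\lambda$. The density of $\mu$ is at most $2dA_\sigma$, so Lemma 3 applies. □

LEMMA 4. *Let $\sigma\ge1$. Let $g$ be a mixture over $\mu^1>0$, with respect to a finite nonzero measure, of the functions $e^{-\sigma|\log(\mu/\mu^1)|}+e^{-\sigma}$. Then the quantities in (5) satisfy $\Lambda_n\le12\sigma^2/(n+\sigma)$ for all $n\ge0$ and $t>0$.*

This lemma is also proved in the Appendix.

**3. The cost of domination.** We first give a bound for finite $d$. Put

$$\Theta_t(\lambda)=E_\lambda\Big[\log\frac{w^{Z_t}}{f_w(Z_t)}\Big],\qquad\phi(v)=\frac12\log(1+v)+\frac{7v}{1+v}.$$

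THEOREM 3. *Let $d\ge400$ and $t=a+b$, and let $G$ be a probability distribution with $M=\int\mu\,dG<\infty$. Then*

$$\Delta_{a,b}(G,p_{G^*})\le\int\Theta_t\,dG+\phi\Big(\frac{t(M+1)}{\sigma^2}\Big)+\frac td+2\sqrt{\varepsilon_dM}+\frac{\varepsilon_d}a.\tag{8}$$

PROOF. Let $E$ denote expectation when $\lambda$ has distribution $G$. From (1),

$$\Delta_{a,b}(G,p_{G^*})=E\Big[\log\frac{m_{G,t}(Z_t)}{m_{G^*,t}(Z_t)}+\log\frac{m_{G^*,a}(Z_a)}{m_{G,a}(Z_a)}\Big].\tag{9}$$

For any $v>0$, the second logarithm is at most

$$vN_a+e^{-vN_a}\frac{m_{G^*,a}(Z_a)}{m_{G,a}(Z_a)}-1.$$

The flat part of $G^*$ gives mass at most $\varepsilon_d/a$ to each value of $N_a$, and $G'$ has mass one. The expectation of the last display is therefore at most $vaM+(\varepsilon_d/a)(1+1/v)$. Its infimum over $v$ is $2\sqrt{\varepsilon_dM}+\varepsilon_d/a$.

The expectation of the first logarithm in (9) is at most $D(m_{G,t},m_{G',t})$. By joint convexity of $D$ and the factorization of the Poisson model into its total and a multinomial part,

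$$D(m_{G,t},m_{G',t})\le\int\{\Theta_t(\lambda)+D(\mathrm{Po}(\theta),Q_{\theta'})\}\,G(d\lambda).$$

Here $\theta=t\mu$, $\theta'=\theta+t/d$ and $Q_{\theta'}=\int\mathrm{Po}(\theta'v)\gamma_\sigma(v)\,dv$.

Put $\tau=(\sigma^2+\theta')^{1/2}$. Jensen's inequality gives

$$\begin{aligned}D(\mathrm{Po}(\theta),Q_{\theta'})&\le D(\gamma_\tau,\gamma_\sigma)+\int D(\mathrm{Po}(\theta),\mathrm{Po}(\theta'v))\gamma_\tau(v)\,dv\\&\le\log\frac{A_\tau}{A_\sigma}+\frac td+\int\{\theta'(v-1)-\theta\log v\}\gamma_\tau(v)\,dv.\end{aligned}$$

Direct calculation shows that

$$\int(v-1)\gamma_\tau\,dv=\frac3{\tau^2-4}\le\frac6{\tau^2},\qquad\int\gamma_\tau\log v\,dv\ge0,\qquad\log\frac{A_\tau}{A_\sigma}\le\log\frac\tau\sigma+\frac{\theta'}{\tau^2}.$$

Thus $D(\mathrm{Po}(\theta),Q_{\theta'})\le\phi(\theta'/\sigma^2)+t/d$. Since $\phi$ is increasing and concave, (8) follows. □

The main term of (8) is controlled by the next lemma, which is proved in the Appendix.

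LEMMA 5. *Let $d\ge3$. For all $w$ and $z$,*

$$w^z\le(1+168|z|/d)f_w(z),\tag{10}$$

*and hence $\Theta_t(\lambda)\le\log(1+168t\mu/d)$. For every $q>1$ there is a constant $C_q$, depending only on $q$, such that for $\lambda\in(0,\infty)^d$,*

$$\Theta_t(\lambda)\le\frac q{q-1}\log\Big\{1+\frac{C_q}{\sqrt d}\Big(1+\frac{t\mu}d\Big)\Big(1+\frac1d\sum_i\frac1{t\lambda_i}\Big)^{1/2}\Big\}.\tag{11}$$

COROLLARY 1. *Let $d\ge400$ and $1\le s\le e^{\sqrt d}$. Every probability distribution $G$ with $\int\mu\,dG\le ds$ satisfies*

$$\Delta_{a,b}(G,p_{G^*})\le\log s+\tfrac12\log(1+s/d)+C,$$

*where $C$ depends only on $a$ and $b$.*

PROOF. Insert the first bound of Lemma 5 into (8) and apply Jensen's inequality. The remaining terms are controlled because $\sigma$ is of order $d$ and $\varepsilon_d\,d\,e^{\sqrt d}\to0$. □

Corollary 1 needs no condition on the reciprocals of the means. In particular, the cost is bounded uniformly in $d$ whenever the expected intensity per coordinate is bounded.

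We now determine when the cost vanishes. For fixed $a$ and $b$, define

$$\mathcal C_{\rm all}=\sup_{G\in\mathcal G_s}\inf_{\pi\in\mathcal D}\Delta_{a,b}(G,p_\pi),\qquad\mathcal C_{\rm one}=\sup_{G\in\mathcal G_s}\inf_{\hat p}\Delta_{a,b}(G,\hat p).$$

The last infimum is over all predictive distributions whose risk for this one pair $(a,b)$ nowhere exceeds that of $p_{\pi_{\rm J}}$.

THEOREM 4. *Fix $a,b>0$, and let $d\to\infty$ with $s=s_d\ge1$.*

(i) *$\mathcal C_{\rm all}\to0$ if and only if $s/\sqrt d\to0$. If $s/\sqrt d\to\infty$ and $\log s\le\sqrt d$, then*

$$(1-o(1))\log\frac s{\sqrt d}\le\mathcal C_{\rm all}\le(1+o(1))\log\frac s{\sqrt d}+\frac12\log\Big(1+\frac sd\Big).$$

*In particular, $\mathcal C_{\rm all}\sim\log(s/\sqrt d)$ if also $s=O(d)$. The upper bounds are achieved by $G^*$.*

(ii) *$\mathcal C_{\rm one}\to0$ if and only if $s/d\to0$. If $s/d\to\infty$ and $\log s\le\sqrt d$, then $\mathcal C_{\rm one}\sim\log(s/d)$.*

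PROOF. We begin with the upper bounds. Let $G\in\mathcal G_s$. In (11) use $\log(1+v)\le\frac32\log(1+v^{2/3})$, and then apply the inequalities of Jensen and Hölder. This gives

$$\int\Theta_{a+b}\,dG\le\frac{3q}{2(q-1)}\log\{1+(Cs/\sqrt d)^{2/3}\},$$

where $C$ depends on $q$, $a$ and $b$. In (8), the argument of $\phi$ is $O(s/d)$, and the last three terms tend to zero when $\log s\le\sqrt d$. Since $q$ can be arbitrarily large, the upper bounds in (i) follow from Theorems 2 and 3.

For (ii), take any $\pi_\nu$ and put

$$\chi(x)=\frac{bc^2}{8(a+b)(|x|+c)},\qquad\hat p=(1-e^{-\chi})p_G+e^{-\chi}p_{\pi_\nu}.$$

The risk of $\hat p$ exceeds that of $p_{\pi_\nu}$ by at most $E_\lambda\chi$. For $c\ge1$,

$$E_\lambda\frac1{N_a+c}\le\min\Big\{\frac1c,\frac1{a\mu}\Big\}\le\frac2{a\mu+c}.$$

The right-hand side of (2) is at least $bc^2/\{4(a+b)(a\mu+c)\}$, and hence at least $E_\lambda\chi$. Thus $\hat p$ is nowhere worse than $p_{\pi_{\rm J}}$. Furthermore,

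$$\Delta_{a,b}(G,\hat p)\le-E\log(1-e^{-\chi})\le E\log(1+1/\chi)\le\log(1+Cs/d).$$

The lower bounds follow from Lemma 6 below. By Lemma 1, the increase in Bayes risk is additive over consecutive periods when the same prior is used in each. Each contribution is nonnegative. Therefore, for regular $G$, $\pi\in\mathcal D$ and $h\le b$,

$$\Delta_{a,b}(G,p_\pi)\ge\Delta_{a,h}(G,p_\pi),$$

and $p_\pi$ dominates $p_{\pi_{\rm J}}$ for the pair $(a,h)$ as well.

For (i), take $h=L/\sqrt d$ with $L$ fixed. If $s\ge\epsilon\sqrt d$ along a subsequence, then $\delta\le B_3L/\epsilon$ there, while $\limsup\eta\le4e^{-B_2L^2}$. For large $L$, (12) is bounded away from zero. If $s/\sqrt d\to\infty$, $\log s\le\sqrt d$ and $L$ is large, then $e^{-B_1hd}\le1/s$, so (13) is at least $(1-8\eta)\log(s/\sqrt d)-O(1)$. Let $d\to\infty$ and then $L\to\infty$.

For (ii), take $h=b$. Then $\eta\to0$ and $\delta=B_3bd/s$, and the two assertions follow from (12) and (13) in the same way. □

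LEMMA 6. *There are positive constants $B_1,B_2,B_3$, depending only on $a$ and $b$, with the following property. Let $s=s_d\to\infty$, $0<h=h_d\le b$ and $\delta=B_3hd/s$. Then there is a sequence $\eta=\eta_d>0$ for which the following statements hold.*

(i) *If $h\ge L/\sqrt d$ for a constant $L>0$ and all large $d$, then $\limsup\eta\le4e^{-B_2L^2}$.*

(ii) *If $d$ is large and $\eta\le1/16$, there is a regular $G\in\mathcal G_s$ such that every $\hat p$ that is nowhere worse than $p_{\pi_{\rm J}}$ for the pair $(a,h)$ satisfies*

$$\Delta_{a,h}(G,\hat p)\ge\Big(\frac14e^{-4\delta}-2\sqrt\eta\Big)_+^2,\tag{12}$$

$$\Delta_{a,h}(G,\hat p)\ge(1-8\eta)\log\frac1{4(\delta+e^{-B_1hd})}-\log2.\tag{13}$$

The proof, in the Appendix, takes $G$ to be a random code. At time $a$ the code is hard to distinguish from a diffuse prior, under which little can be gained over $\pi_{\rm J}$. It becomes visible within a further time of order $d^{-1/2}$. A procedure that dominates on this short period cannot prepare for the change. The lower bounds make no use of admissibility.

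**4. Compound prediction and discussion.**

4.1. *An oracle inequality.* Komaki (2004, Section 4.1) considered the limit in which $d\to\infty$ and $\mu/d$ stays bounded, and found that $\pi_{\rm S}$ gains an amount of order $d$ over $\pi_{\rm J}$. A further gain of order $d$ is possible, for example when all the means equal one. We show that a single member of $\mathcal D$ obtains, up to $o(d)$, every gain available to a procedure that treats the coordinates symmetrically.

A predictive distribution is *equivariant* if it is unchanged when the same permutation is applied to $x$ and $y$. Put $\rho(v)=v^{1/3}\log^2(1+v)$.

THEOREM 5. *There is an absolute constant $C$ with the following property. For every $d\ge3$ there is a prior $\pi_\nu\in\mathcal D$ such that*

$$r_{a,b}(\lambda,p_{\pi_\nu})\le r_{a,b}(\lambda,\hat p)+\log(1+b/a)+C\rho(1+(a+b)\mu)$$

*for all $a,b>0$, all $\lambda$ and all equivariant $\hat p$.*

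The proof is in the Appendix. The competitor $\hat p$ may be chosen with knowledge of the unordered values $\lambda_1,\dots,\lambda_d$. When $a$ and $b$ are fixed and $\mu=O(d)$, its advantage is $O(d^{1/3}\log^2d)$.

4.2. *Comparison with earlier work.* For normal means and spherical normal priors, the James–Stein estimator is minimax and nearly Bayes [Efron and Morris (1973)]. Berger (1982) studied this connection between the Stein effect and Bayesian robustness. Theorem 4 shows that, in Poisson prediction, such compatibility holds uniformly over a class defined by two moment conditions, and it locates the point at which the cost ceases to vanish. Below that point, admissibility and domination do not single out a default prior, because the Bayes risk of every member of $\mathcal G_s$ can be attained within $\mathcal D$ up to $o(1)$.

The closest earlier constructions are mixtures of superharmonic priors. They were developed for normal models by George (1986) and George, Liang and Xu (2006), and for Poisson models by Li and Komaki (2022). Li and Komaki (2026) use Markov potentials, which depend on the sample sizes, in gamma models. We borrow from this work the idea of a sufficient condition that is linear in the prior. Our condition $\mathcal Lf\le\kappa f$ permits a positive right-hand side, which is paid for by the gain in the total.

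The kernel $K_w$ is the law of a Wright–Fisher diffusion at an exponential time. Its form as a Dirichlet mixture comes from the transition function described by Ethier and Griffiths (1993), although our proofs do not use the diffusion.

The compound problem goes back to Robbins (1951). Datta (1991) proved asymptotic optimality of Bayes compound estimators on compact parameter sets. For estimation under the Kullback–Leibler loss, the exponent $1/3$ is optimal against the equivariant oracle [Orlitsky and Suresh (2015) and Han, Niles-Weed, Shen and Wu (2025)]. The rate in Theorem 5 is taken from Acharya, Das and Orlitsky (2012). The new point is that it is achieved together with exact domination and admissibility, by one prior for all $a$ and $b$.

Two questions are not settled here. We do not know whether the threshold $\sqrt d$ persists without the condition on the reciprocals; Corollary 1 is our bound in that case. Also, when $s$ is much larger than $d$, the bounds in Theorem 4(i) may differ by a factor of up to $3/2$.

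## APPENDIX

PROOF OF LEMMA 1. This identity was derived for the total count by Komaki (2004); see also Komaki (2006) and Atar and Weissman (2012). We have

$$r_{a,b}(\lambda,p_\pi)=b\sum_i(\lambda_i\log\lambda_i-\lambda_i)-E_\lambda\log J_{a+b}(Z_{a+b})+E_\lambda\log J_a(Z_a).$$

The prior charges a compact subset of $(0,\infty)^d$, and $J_t(z)\le J_{t/2}(0)\sup_\mu\mu^{|z|}e^{-t\mu/2}$. Hence $|\log J_t(z)|=O(1+|z|^2)$, locally uniformly in $t$. The same bound holds for its derivative in $t$, because $\log J_t(z)$ is convex in $t$. We may therefore differentiate term by term:

$$\frac d{dt}E_\lambda\log J_t(Z_t)=E_\lambda\sum_i(\lambda_i\log\hat\lambda_i-\hat\lambda_i).$$

This proves the identity. For the last assertion, use $\hat\lambda_i\ge1/(2t)$ and

$$u\log(u/v)-u+v\le(u-v)^2/v.\tag{14}$$

□

PROOF OF LEMMA 2. Let $\varphi_k(z)$ be the moment of order $z$ of the Dirichlet distribution with parameters $k_i+1/2$. Put $m=|k|$ and $n=|z|$. For $z_i\ge1$ and $k_i\ge1$, respectively,

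$$\frac{\varphi_k(z-e_i)}{\varphi_k(z)}=\frac{m+n+c}{k_i+z_i-1/2},\qquad\frac{\varphi_{k-e_i}(z)}{\varphi_k(z)}=\frac{k_i-1/2}{m+c}\cdot\frac{m+n+c}{k_i+z_i-1/2}.$$

We also have

$$z_i(z_i-\tfrac12)-k_i(k_i-\tfrac12)=(z_i-k_i)(k_i+z_i-\tfrac12),\qquad(m+n+c)(n-m)=\ell_n-\ell_m.$$

It follows that

$$\mathcal L\varphi_k=(m+c)\sum_ik_i\varphi_{k-e_i}-\ell_m\varphi_k.$$

Let $F_m$ be the average of $\varphi_k$ over the multinomial distribution with $m$ trials and probabilities $w$. Deleting one trial at random leaves a multinomial vector with $m-1$ trials. Thus $\mathcal LF_0=0$ and $\mathcal LF_m=\ell_m(F_{m-1}-F_m)$ for $m\ge1$. Since $\ell_m\omega_m=\kappa W_{m-1}$, summation by parts gives

$$\sum_{m=0}^j\omega_m\mathcal LF_m=\kappa\sum_{m=0}^{j-1}\omega_mF_m-\kappa W_{j-1}F_j.$$

As $j\to\infty$, $F_j(z)\to w^z$ by the law of large numbers. Since $f_w=\sum_m\omega_mF_m$, the lemma follows. □

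PROOF OF LEMMA 3. We use the method of Blyth (1951), with the cutoffs of Brown and Hwang (1982), and compare posterior distributions as in Eaton (1992). Let $h_l(\mu)$ equal $1$ on $[0,1]$, $1-\log\mu/\log l$ on $[1,l]$, and $0$ beyond $l$. Put $\pi_l=h_l^2\pi$. The difference between the integrated risks of $p_\pi$ and $p_{\pi_l}$ under the finite measure $\pi_l$ is

$$\Gamma_l=\sum_xm_{\pi_l,a}(x)\,D(p_{\pi_l}(y|x),p_\pi(y|x)).$$

Write $\mathrm{Ent}_P(g)=\inf_{F>0}\int\{g\log(g/F)-g+F\}\,dP$, and note that the integrand is nonnegative. The divergence between two predictive distributions is at most that between the corresponding posteriors, so

$$\Gamma_l\le\sum_xm_{\pi,a}(x)\,\mathrm{Ent}_{\pi(\cdot|x)}(h_l^2).$$

Restrict $F$ to depend only on $n=|x|$, and bound the density of $\mu$ by a constant $B$. We obtain

$$\Gamma_l\le\frac Ba\sum_{n\ge0}\mathrm{Ent}_{P_n}(h_l^2),$$

where $P_n$ is the gamma distribution with shape $n+1$ and rate $a$.

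The distribution $P_n$ is the law of $\|\xi\|^2/(2a)$ for a standard normal vector $\xi$ in dimension $2n+2$. The logarithmic Sobolev inequality of Gross (1975) states that $\mathrm{Ent}(H(\xi)^2)\le2E\|\nabla H(\xi)\|^2$ for Lipschitz $H$. It gives

$$\mathrm{Ent}_{P_n}(h_l^2)\le\frac4a\int\mu\,h_l'(\mu)^2\,dP_n.$$

The densities of the $P_n$ sum to $a$, so $\Gamma_l\le4B/(a\log l)\to0$.

If $\hat p$ is nowhere worse than $p_\pi$, then $\sum_xm_{\pi_l,a}(x)D(p_{\pi_l}(y|x),\hat p(y;x))\le\Gamma_l$. Since $m_{\pi_l,a}\to m_{\pi,a}>0$ and $p_{\pi_l}\to p_\pi$ pointwise, we conclude that $\hat p=p_\pi$. □

PROOF OF LEMMA 4. By rescaling, take $t=1$. Put $\partial=\mu\,d/d\mu$ and $M_j=\int e^{-\mu}\mu^jg\,d\mu$. Every component of the mixture satisfies $|\partial g|\le\sigma g$ and, in the sense of distributions, $\partial^2g\le\sigma^2g$. Integrating by parts for each component and then mixing gives

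$$|M_{j+1}-(j+1)M_j|\le\sigma M_j\qquad(j\ge0),$$

$$M_{n+1}-(2n+1)M_n+n^2M_{n-1}\le\sigma^2M_{n-1}\qquad(n\ge1).$$

The first inequality says that $|u_j-j-1|\le\sigma$, which settles $n=0$. The second, combined with $\log v\le v-1$, gives $\Lambda_n\le\sigma^2/u_{n-1}$. If $n\ge2\sigma$, then $u_{n-1}\ge n-\sigma\ge(n+\sigma)/3$, and the assertion follows.

Suppose that $1\le n<2\sigma$. The distribution with density proportional to $e^{-\mu}\mu^{n-1}g$ has mean $u=u_{n-1}$. Since $\sup g/\inf g\le1+e^\sigma$, its divergence from the gamma distribution with shape $n$ and rate 1 is at most $\sigma+1$. The inequality $D(P,Q)\ge\int H\,dP-\log\int e^H\,dQ$, applied to $H(\mu)=(1-n/u)\mu$, yields

$$u-n+n\log(n/u)\le\sigma+1.$$

Consequently $\Lambda_n\le3\sigma+1\le4\sigma\le12\sigma^2/(n+\sigma)$. □

PROOF OF LEMMA 5. The ratio $w^z/f_w(z)$ equals one at $z=0$. Fix $n\ge1$. For functions on $\{z:|z|=n\}$, define

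$$(T\varphi)(z)=\frac1{\ell_n}\sum_{i,j}z_i\Big(z_i-\frac12\Big)\varphi(z-e_i+e_j).$$

This operator is positive. It preserves the sum $\sum_z\binom nz\varphi(z)$, where $\binom nz$ is the multinomial coefficient, because

$$\sum_z\binom nzT\varphi(z)=\frac n{\ell_n}\sum_{|k|=n-1}\binom{n-1}k\sum_i\Big(k_i+\frac12\Big)\sum_j\varphi(k+e_j)=\sum_z\binom nz\varphi(z).$$

The operator $R=\kappa(\kappa+\ell_n-\ell_nT)^{-1}$ is a geometric mixture of powers of $T$, so it has the same two properties.

On moment functions of distributions on the simplex, $\mathcal L=\ell_n(T-I)$. Write $\varphi(z)=w^z$. Lemma 2 then says that $f_w=R\varphi$. Define

$$S(z)=\Big(\ell_n-\sum_{i:z_i>0}\frac{z_i(z_i-1/2)}{w_i}\Big)_+$$

if $w^z>0$, and $S(z)=0$ otherwise. Since $-\mathcal L\varphi\le S\varphi$,

$$\varphi=R(\varphi-\mathcal L\varphi/\kappa)\le R\{(1+S/\kappa)\varphi\}.\tag{15}$$

By the Cauchy–Schwarz inequality, the sum in the definition of $S$ is at least $\{\sum_{i:z_i>0}(z_i-1/2)\}^2\ge n^2-nd$. Using $c\ge d/6$, we get

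$$S/\kappa\le4n(c+d)/c^2\le168n/d.$$

Together with (15), this proves (10). The first bound on $\Theta_t$ follows by Jensen's inequality.

Next, (15) and Hölder's inequality give $\varphi^q\le R\{(1+S/\kappa)^q\varphi\}\,f_w^{q-1}$. Divide by $f_w^{q-1}$, sum with weights $\binom nz$, and average over $n=N_t$. The result is

$$E_\lambda\big[\{w^{Z_t}/f_w(Z_t)\}^{q-1}\big]\le E_\lambda\big[\{1+S(Z_t)/\kappa\}^q\big].$$

Hence, with $\|\cdot\|_q$ denoting the $L^q$ norm under $\lambda$,

$$\Theta_t(\lambda)\le\frac q{q-1}\log\{1+\|S(Z_t)\|_q/\kappa\}.\tag{16}$$

Put $\theta_i=t\lambda_i$, $\theta=t\mu$ and

$$U_i=\frac{Z_{t,i}(Z_{t,i}-1/2)}{\theta_i}-2Z_{t,i}+\theta_i-\frac12.$$

Substitution gives

$$S(Z_t)=\Big\{-\theta\sum_iU_i+(N_t-\theta)^2+c(N_t-\theta)-\theta\Big\}_+.$$

The $U_i$ are independent, with $EU_i=0$, $EU_i^2=2+1/(4\theta_i)$ and $U_i\ge-3/2$. Applying $e^{-v}\le1-v+v^2/2$ to $v=u(U_i+3/2)\ge0$, we obtain

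$$Ee^{-uU_i}\le\exp\{u^2(17+1/\theta_i)/8\},\qquad u\ge0.$$

The resulting Gaussian bound on the lower tail implies

$$\Big\|\Big(-\sum_iU_i\Big)_+\Big\|_q\le C_q\Big(d+\sum_i\theta_i^{-1}\Big)^{1/2}.$$

Also $\|N_t-\theta\|_{2q}\le C_q(1+\theta)^{1/2}$ and $c(1+\theta)^{1/2}\le\sqrt d\,(d+\theta)$. After enlarging $C_q$,

$$\|S(Z_t)\|_q\le C_q(d+\theta)\Big(d+\sum_i\theta_i^{-1}\Big)^{1/2}.$$

Since $\kappa\ge d^2/144$, (11) follows from (16). □

PROOF OF LEMMA 6. Put $\tau=s/20$. Let $H$ be the prior under which the $\lambda_i$ are independent gamma variables with shape 2 and scale $\tau$. Then $E\lambda_i=s/10$ and $E\lambda_i^{-1}=1/\tau$. Define

$$\iota_t=\log\frac{p(Z_t|\lambda)}{m_{H,t}(Z_t)},\qquad I_t=E\iota_t,$$

where $\lambda$ has distribution $H$. Throughout, $t\in[a,a+b]$, $\tau\ge\max(1,1/a)$, and constants depend only on $a$ and $b$.

*Step 1: properties of $H$.* For one coordinate with count $Z$, the posterior means under $H$ and $\pi_{\rm J}$ are $u=(Z+2)/(t+1/\tau)$ and $v=(Z+1/2)/t$. We have

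$$u-v=\frac{3/2-v/\tau}{t+1/\tau},\qquad Ev=2\tau+\frac1{2t},\qquad E\frac1v\le\frac2\tau.$$

Hence $E[(u-v)^2/v]\le B_3/s$. By Lemma 1 and (14), $\Delta_{a,h}(H,p_{\pi_{\rm J}})\le\delta$. Every $\hat p$ considered in (ii) therefore satisfies

$$\Delta_{a,h}(H,\hat p)\le\delta.\tag{17}$$

The difference $I_{a+h}-I_a$ is the Bayes risk of $p_H$ for the pair $(a,h)$. Lemma 1 and the digamma inequality $\psi(k+1)\ge\log(k+1/2)$ give

$$I_{a+h}-I_a=d\int_a^{a+h}\frac{E[(Z+2)\{\psi(Z+3)-\log(Z+2)\}]}{t+1/\tau}\,dt\ge\frac{2hd}{5(a+b+1)}.$$

Write the right-hand side as $5\zeta$, where $\zeta=B_1hd$.

The marginal probability of one count is $(Z+1)(t\tau)^Z/(1+t\tau)^{Z+2}$. By Stirling's formula, the contribution of that coordinate to $\iota_t$ is

$$\frac12\log(t\tau)-\frac32\log Y+Z\log\Big(1+\frac1{t\tau}\Big)-V+O(1),$$

where $Y=(Z+1)/(t\tau)$ and $V=Z\log\{Z/(t\lambda_i)\}-Z+t\lambda_i\ge0$. The moments $EY^3$ and $EY^{-1}$ are uniformly bounded, and Chernoff's bound gives $P(V>r)\le2e^{-r}$. Thus the contributions have uniformly bounded third absolute central moments.

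By Lyapunov's theorem, or by Chebyshev's inequality along subsequences where the variance tends to zero, there is $B>0$ such that

$$\limsup_{d\to\infty}P(|\iota_t-I_t|>r\sqrt d)\le2e^{-Br^2}$$

for every fixed $r>0$ and every sequence $t=t_d$. Hence (i) holds for

$$\eta=P(\iota_a>I_a+\zeta)+P(\iota_{a+h}<I_{a+h}-\zeta)+e^{-\zeta/2}.$$

*Step 2: choice of $G$.* Assume $\eta\le1/16$. Draw $k=\lceil e^{I_a+2\zeta}\rceil\le e^{I_a+3\zeta}$ points $\lambda^1,\dots,\lambda^k$ independently from $H$, and let $G$ be their empirical distribution.

We use the soft covering argument of Han and Verdú (1993). Split $p(x|\lambda^j)$ according to whether it exceeds $e^{I_a+\zeta}m_{H,a}(x)$. The average over $j$ of the parts below this level has variance at most $e^{I_a+\zeta}m_{H,a}(x)^2/k$. The other parts have expected total mass $P(\iota_a>I_a+\zeta)$. Summing over $x$, we see that the total variation distance $\mathrm{TV}$ between $m_{G,a}$ and $m_{H,a}$ has expectation at most $\eta$.

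Let $A$ be the set of values $z$ of $Z_{a+h}$ such that

$$\max_jp(z|\lambda^j)\ge e^{I_{a+h}-\zeta}m_{H,a+h}(z).$$

Then $m_{H,a+h}(A)\le ke^{-I_{a+h}+\zeta}\le e^{-\zeta}$, and the expectation of $m_{G,a+h}(A^{\mathsf c})$ is at most $\eta$. By Markov's inequality, the condition

$$\mathrm{TV}+m_{G,a+h}(A^{\mathsf c})\le4\eta\tag{18}$$

fails with probability at most $1/2$, and $G\notin\mathcal G_s$ with probability at most $1/10+1/\tau$. For large $d$ we may therefore fix a regular $G\in\mathcal G_s$ satisfying (18). This choice does not depend on $\hat p$.

*Step 3: the two bounds.* Let $\alpha(x)$ and $\beta(x)$ be the probabilities that $x+y\in A$ under $p_H(y|x)$ and $\hat p(y;x)$. The divergence between Bernoulli distributions satisfies

$$\mathrm{kl}(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2,\qquad\mathrm{kl}(\alpha,\beta)\ge\alpha\log(1/\beta)-\log2.\tag{19}$$

When $x$ has distribution $m_{H,a}$, we have $E\alpha\le e^{-\zeta}$, and (17) gives $E\,\mathrm{kl}(\alpha,\beta)\le\delta$. Let $P$ and $Q$ be the joint distributions $m_{G,a}(x)p_G(y|x)$ and $m_{G,a}(x)\hat p(y;x)$, so that $\Delta_{a,h}(G,\hat p)=D(P,Q)$.

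The set where $\alpha\le1/2$ and $\mathrm{kl}(\alpha,\beta)\le4\delta$ has $m_{H,a}$-probability at least $1/2$. By (18), it has $m_{G,a}$-probability at least $1/4$. On this set $1-\beta\ge e^{-8\delta}/4$, by the second inequality in (19) applied to the complementary event. Thus

$$Q(x+y\notin A)\ge e^{-8\delta}/16,\qquad P(x+y\notin A)\le4\eta.$$

The first inequality in (19) now gives (12).

Finally, (19) implies $\beta\le2\alpha+2\,\mathrm{kl}(\alpha,\beta)$. The event

$$\{m_{G,a}(x)\le2m_{H,a}(x),\ x+y\in A\}$$

therefore has $Q$-probability at most $4(\delta+e^{-\zeta})$. Its $P$-probability is at least $1-2\,\mathrm{TV}-m_{G,a+h}(A^{\mathsf c})\ge1-8\eta$. The second inequality in (19) gives (13). □

PROOF OF THEOREM 5. The *profile* of $z$ is the unordered collection of its nonzero entries. We use two published results.

First, Acharya, Das and Orlitsky (2012) proved that there is an absolute constant $C_0$ with the following property. For each $n\ge1$ there is a distribution $Q_n$ on profiles such that $D(P,Q_n)\le C_0\rho(n)$ whenever $P$ is the law of the profile of $n$ independent draws from a discrete distribution.

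Second, for a continuous family $\{P_w\}$ of distributions on a finite set, indexed by a compact set, $\min_Q\max_wD(P_w,Q)$ is attained by a mixture of the $P_w$ [Davisson and Leon-Garcia (1980)].

For our $d$-dimensional model we may thus take $Q_n$ to be the mixture under a distribution $\nu_n$ on the simplex. Symmetrizing $\nu_n$ does not change $Q_n$, so we assume that it is symmetric. Put

$$\nu=\sum_{n\ge1}\frac{\nu_n}{n(n+1)}.$$

Then $p_{\pi_\nu}$ is equivariant, and $\pi_\nu\in\mathcal D$ by Theorem 1.

Fix $\lambda$, and let $G$ be the uniform distribution on its permutations. The risk of an equivariant procedure is constant on the support of $G$. Hence

$$r_{a,b}(\lambda,p_{\pi_\nu})-r_{a,b}(\lambda,\hat p)\le\Delta_{a,b}(G,p_{\pi_\nu}).$$

For $|z|=n$, the two marginals factor as

$$m_{G,t}(z)=P_\lambda(N_t=n)\,\bar P_n(z),\qquad m_{\pi_\nu,t}(z)=t^{-1}\bar Q_n(z),$$

where $\bar P_n$ is the symmetrized multinomial distribution and $\bar Q_n(z)=\binom nz\int f_{w^0}(z)\,\nu(dw^0)$. Both are constant on each permutation orbit, so their divergence equals that of the induced profiles. By (10), for $n\ge1$,

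$$D_n:=D(\bar P_n,\bar Q_n)\le C_0\rho(n)+\log\{n(n+1)\}+\log(1+168n/d)\le C_1\rho(n),$$

where $C_1$ is absolute. Also $D_0=0$.

Decompose $\Delta_{a,b}(G,p_{\pi_\nu})$ as in (9). The first factors of the marginals contribute the risk of the flat prior in the one-dimensional problem with intensity $\mu$. By Lemma 1 this risk is

$$\int_a^{a+b}\Big\{\mu E_\lambda\log\frac{t\mu}{N_t+1}+\frac1t\Big\}dt\le\log\Big(1+\frac ba\Big),$$

because $E_\lambda[t\mu/(N_t+1)]\le1$. The second factors contribute

$$E_\lambda D_{N_{a+b}}-E_\lambda D_{N_a}\le C_1E_\lambda\rho(N_{a+b}).$$

For $v\ge1$ we have $\rho(n)\le C_2(1+n/v)\rho(v)$ with an absolute constant $C_2$. Taking $v=1+(a+b)\mu$ completes the proof. □
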